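\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Strings of Current-Limited Inverters Whose Convexified Power--Voltage Regions Have No LMI Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A current-limited inverter on an infinite bus has a convex feasible output region, which Streitmatter, Joswig-Jones and Zhang described exactly by a $3\times3$ linear matrix inequality (LMI). For several inverters the joint region can be nonconvex, but one may still hope to describe its convex hull by a larger LMI.

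We show that this can be impossible at any size. Consider an $RL$ network without shunts that contains a string of inverters, and let the outputs be $(P,V^2)$ or $(Q,V^2)$. Suppose that the string has 24 inverters and its impedances avoid a set of measure zero, or that it has 51 inverters and its cables share one $R/X$ ratio. Then, whenever the grid is sufficiently strong, the convex hull of the joint region has no exact LMI description, even with auxiliary variables. In particular, no semidefinite relaxation of such a network is exact for all linear costs.
\end{abstract}

\section{Introduction}
Solar, wind and storage plants are built from many inverters that share a collector network. Each inverter tolerates little more than its rated current, so a dispatcher has to know which combinations of power and voltage setpoints the plant can reach safely.

For one inverter this question has a clean answer. Streitmatter, Joswig-Jones and Zhang~\cite{sjz1} proved that any two of active power, reactive power and squared voltage range over a convex set, and they described that set by a $3\times3$ linear matrix inequality (LMI). Their follow-up~\cite{sjz2} allows general filters, builds an online controller on the LMI, and proves that equilibria exist when several converters each run this controller. It does not describe the joint region of several converters.

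Work on optimal power flow suggests what to expect in a network. On trees, conic relaxations are exact under conditions on the costs and operating limits~\cite{ltz,gan}, and the set of solvable injections is convex when all lines share one $R/X$ ratio~\cite{dt}. In general the standard relaxation can fail~\cite{kds}, and feasibility is NP-hard~\cite{lgv}. A common remedy is a larger LMI from the moment hierarchy~\cite{josz}. The negative results do not exclude this remedy, since they concern a particular relaxation or the growth of effort with network size. They leave open that every fixed network has some finite LMI for the convex hull of its region.

In this paper, we rule out that possibility for the output pairs $(P,V^2)$ and $(Q,V^2)$. It is enough that a shunt-free $RL$ network on a sufficiently strong grid contains a string of 24 inverters with generic impedances, or a string of 51 inverters joined by one type of cable. The current limits are arbitrary, and the rest of the network may be radial or meshed. To our knowledge, this is the first result that excludes all semidefinite descriptions of a convexified power flow region. We make no claim about the pair $(P,Q)$.

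Convex semialgebraic sets without an LMI description were first found by Scheiderer~\cite{sch}, who disproved a conjecture of Helton and Nie~\cite{hn}. Later examples include separable quantum states~\cite{faw} and copositive matrices~\cite{bkt}. We adapt Scheiderer's local argument, in the elementary form given by Fawzi~\cite{faw}. We also use the discovery of Ahmadi, Dibek and Hall~\cite{adh} that a nonnegative polynomial whose only cross term is $xy$ need not be a sum of squares. Our contribution is to find this structure in an ordinary feeder, which offers only two outputs per inverter, and to show that it does not depend on tuning the parameters.

\section{Model and Problem Formulation}
\subsection{Network Model}
We consider balanced steady states and write $\mathrm{dq}$ vectors as complex numbers, with $j=\sqrt{-1}$. The network is connected and has one infinite bus with voltage $E>0$. Every branch has positive resistance and reactance, and there are no shunts or loads. Inverter $k\in\{1,\dots,n\}$ injects a current $I_k$ through an $RL$ filter of impedance $\zeta_k$ into a bus with voltage $W_k$. Its own voltage is
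\[
V_k=W_k+\zeta_kI_k .
\]
A current vector is \emph{safe} if $|I_k|\le r_k$ for all $k$, where the limits $r_k$ are positive. One inverter attached directly to the infinite bus is the circuit of~\cite{sjz1}.

A \emph{string} of length $N$ is a path of $N$ buses that avoids the infinite bus. Each of its buses has exactly one inverter, and only its two end buses may have further branches. If the cable from bus $k$ to bus $k+1$ has impedance $z_k$, then at every inner bus of the string
\begin{equation}\label{eq:kcl}
I_k=\frac{W_k-W_{k-1}}{z_{k-1}}+\frac{W_k-W_{k+1}}{z_k}.
\end{equation}

\subsection{Inverter Outputs}
We drop the three-phase factor $3/2$ and take as outputs
\[
T_k=\re(\sigma V_k\bar I_k),\qquad v_k=|V_k|^2 .
\]
Thus $T_k$ is the active power if $\sigma=1$ and the reactive power if $\sigma=-j$.

\subsection{Feasible Regions and LMI Descriptions}
The joint feasible region $\cS\subset\R^{2n}$ is the compact set of vectors $(T_k,v_k)_{k=1}^n$ produced by safe currents. Its convex hull $\conv(\cS)$ determines the optimal value of every linear cost.

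A set has an \emph{LMI description} if it equals
\begin{equation}\label{eq:lmi}
\{\pi(w)\mid w\in\R^m,\ M(w)\succeq0\}
\end{equation}
for affine maps $\pi$ and $M$, where $M(w)$ is a real symmetric matrix. We put no bound on $m$ or on the size of $M$. Such sets are also called spectrahedral shadows. They cover all finite systems of linear, second-order cone and Hermitian semidefinite constraints. The class is closed under affine maps and under intersection with hyperplanes.

For $n=2$, the set $\conv(\cS)$ still has an LMI description, by a standard rank argument~\cite{lt}. The outputs are linear in the rank-one Hermitian matrix $H$ formed from $(1,I_1,I_2)$. Relax it to $H\succeq0$, $H_{00}=1$, $H_{kk}\le r_k^2$. If $H$ has rank at least two, the Hermitian matrices supported on its range form a space of dimension at least four. Some nonzero matrix in this space has zero diagonal, so $H$ is not an extreme point. Hence the relaxation gives exactly $\conv(\cS)$. We ask whether some description exists for larger $n$.

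\section{Geometry of the Joint Feasible Region}
Our main result answers this question in the negative.

\begin{thm}\label{thm:main}
Let $\sigma\in\{1,-j\}$, and suppose that the network contains one of the following:
\begin{enumerate}
\item[(a)] a string of length $24$ whose cable and filter impedances lie outside the zero set of a certain nonzero real polynomial, which does not depend on the rest of the network or on the limits;
\item[(b)] a string of length $51$ whose cables have a common $R/X$ ratio, with arbitrary cable lengths and filters.
\end{enumerate}
Then for any current limits there is an $E_0$ such that, for all $E>E_0$, the region $\cS$ is not convex and $\conv(\cS)$ has no LMI description.
\end{thm}

The proof finds a face of $\conv(\cS)$ on which the string has two degrees of freedom, $x$ and $y$. Six outputs depend only on $x$, four depend only on $y$, and one depends on both. Lemma~\ref{lem:obs} shows that this pattern prevents an LMI description.

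From now on we divide all voltages and currents by $E$, which only rescales $\cS$. The grid voltage is then $1$ and the limits are $\eps r_k$, where $\eps=1/E$. Safe currents give $W_k=1+O(\eps)$ and $V_k=1+O(\eps)$.

\subsection{Pinned Inverters}
Relabel the string with consecutive integers, so that a chosen center bus has label $0$. Call bus $k$ \emph{free} if $|k|\equiv1\pmod 3$, and \emph{pinned} otherwise. With pinned buses drawn solid, the pattern is
\[
\cdots\ \underset{-4}{\circ}\ \ \underset{-3}{\bullet}\ \ \underset{-2}{\bullet}\ \ \underset{-1}{\circ}\ \ \underset{0}{\bullet}\ \ \underset{1}{\circ}\ \ \underset{2}{\bullet}\ \ \underset{3}{\bullet}\ \ \underset{4}{\circ}\ \cdots
\]
The buses $k\ge1$ form the right arm, and its \emph{cell} $i$ consists of the buses $3i-2,\dots,3i+1$. The left arm is treated as a mirror image. In case (a) the labels run from $-10$ to $13$. In case (b) they run from $-22$ to $28$. In both cases the end buses are free.

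We next choose a \emph{base point} $I^*$. Inverters outside the string get zero current. Free inverters get prescribed currents $\eps\hat I_k$ with $|\hat I_k|<r_k$. Pinned inverters satisfy
\[
I_k^*=\pm\eps r_k\sigma V_k^*/|V_k^*|
\]
with prescribed signs. For small $\eps$ these equations have a solution by the contraction principle. Putting $\hat I_k=\pm r_k\sigma$ at pinned buses, we have $I^*=\eps\hat I+O(\eps^2)$.

Let $\cX$ be the set of safe currents such that, at every pinned bus,
\begin{equation}\label{eq:pin}
|W_k|=|W_k^*|,\qquad I_k/W_k=I_k^*/W_k^* .
\end{equation}

\begin{lemma}\label{lem:face}
The outputs produced by $\cX$ form the intersection of $\cS$ with a supporting hyperplane. Their convex hull is the intersection of $\conv(\cS)$ with the same hyperplane.
\end{lemma}
\begin{proof}
At a pinned bus write $I_k^*=\sigma g_kV_k^*$, where $g_k$ is real and nonzero. Then
\[
g_k^2v_k-2g_kT_k+\eps^2r_k^2=|I_k-\sigma g_kV_k|^2+(\eps^2r_k^2-|I_k|^2).
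\]
For safe currents the right side is nonnegative. It vanishes exactly when $(V_k,I_k)$ is a rotation of $(V_k^*,I_k^*)$, which is equivalent to~\eqref{eq:pin}. The sum of the left sides is therefore an affine function of the outputs that is nonnegative on $\cS$ and vanishes exactly for currents in $\cX$.
\end{proof}

By~\eqref{eq:kcl}, the equations~\eqref{eq:pin} involve only the bus voltages of the string. These equations, and the outputs at inner buses, are unchanged by a common rotation of the voltages.

We will also use the following \emph{realization property}: every solution $W$ of~\eqref{eq:pin} close enough to $W^*$ comes from a point of $\cX$. Indeed, the bus impedance matrix has a positive definite Hermitian part, because all resistances are positive. Its principal submatrix on the string is thus invertible. So $W$ is produced by string currents close to $I^*$, with the other inverters idle. The pinned currents are exactly at their limits by~\eqref{eq:pin}, and the free ones remain strictly below theirs.

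\subsection{An Obstruction to LMI Descriptions}
Consider smooth maps, defined near the origin, of the form
\begin{equation}\label{eq:phi}
\Phi(x,y)=\big(\alpha(x),\beta(y),\gamma(x,y)\big)\in\R^6\times\R^4\times\R .
\end{equation}
Call $\Phi$ \emph{nondegenerate} if the three numbers
\begin{equation}\label{eq:nondeg}
\det[\alpha',\dots,\alpha^{(6)}],\quad \det[\beta',\dots,\beta^{(4)}],\quad \partial_x\partial_y\gamma
\end{equation}
are nonzero at the origin.

\begin{lemma}\label{lem:obs}
For every nondegenerate $\Phi_0$ there is a $\delta>0$ with the following property. Let $\Phi$ be a smooth semialgebraic map of the form~\eqref{eq:phi} that is within $\delta$ of $\Phi_0$ in the $C^7$ norm on $[-\delta,\delta]^2$. Let $D\subset[-\delta,\delta]^2$ have nonempty interior. Then $\conv(\Phi(D))$ has no LMI description.
\end{lemma}

The proof needs a polynomial of the type found in~\cite[Thm.~3.2]{adh}. The following variant can be checked by hand.

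\begin{lemma}\label{lem:poly}
For large $\Lambda$, the polynomial
\[
p(a,b)=\Lambda\big[a^2(a-1)^2(a-2)^2+b^2(b-1)^2\big]+ab+\tfrac1{100}
\]
satisfies $p\ge c(1+a^6+b^4)$ for some $c>0$, and it is not a sum of squares of polynomials.
\end{lemma}
\begin{proof}
The bracket grows like $a^6+b^4$ and dominates $|ab|$ at infinity. It vanishes only on $\{0,1,2\}\times\{0,1\}$, where $ab+\frac1{100}>0$. Compactness gives the lower bound for large $\Lambda$.

Suppose that $p=\|q\|^2$ for a vector $q$ of polynomials. Give $a$ weight $2$ and $b$ weight $3$. Terms of highest weight cannot cancel in a sum of squares, so $q$ has weight at most $6$. It thus involves only $1,a,a^2,a^3,b,ab,b^2$. Hence $q(a,1)-q(a,0)$ is affine in $a$, and
\[
2q(1,1)=q(2,1)+q(0,1)-q(0,0)+2q(1,0)-q(2,0).
\]
Taking norms gives $2\sqrt{1.01}\le\sqrt{2.01}+0.5$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
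We first build affine functions of $\Phi$ that are nonnegative and imitate $p$ at small scales. We then show that an LMI description would make $p$ a sum of squares.

For small $\delta$, the numbers~\eqref{eq:nondeg} for $\Phi$ are bounded away from zero on the square $[-\delta,\delta]^2$. Fix any $(x_0,y_0)$ in the square, and put $s=x-x_0$ and $t=y-y_0$. By Taylor's theorem, there are affine functions of $\Phi$ of the form
\begin{align*}
A_i&=s^i+O(|s|^7)\quad(1\le i\le6),\\
B_i&=t^i+O(|t|^5)\quad(1\le i\le4),\\
C&=st+O\big(|st|(|s|+|t|)+|s|^7+|t|^5\big).
\end{align*}
To get $C$, subtract from $\gamma$ a constant and the combinations of the $A_i$ and $B_i$ that match the Taylor expansions of $\gamma(\cdot,y_0)$ and $\gamma(x_0,\cdot)$. Then divide by $\partial_x\partial_y\gamma(x_0,y_0)$. All implied constants depend only on $\Phi_0$.

For $0<\lambda\le1$, expand $p$ and replace its monomials $a^i$, $b^i$, $ab$ by $\lambda^{-2i}A_i$, $\lambda^{-3i}B_i$, $\lambda^{-5}C$. This gives an affine function $f_\lambda$ of $\Phi$. With $a=s/\lambda^2$ and $b=t/\lambda^3$, we have $\lambda^{-12}|s|^7=|s|a^6$ and $\lambda^{-12}|t|^5=|t|b^4$. Therefore
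\begin{equation}\label{eq:err}
|f_\lambda-p(a,b)|\le K(|s|+|t|)(1+a^6+b^4),
\end{equation}
where $K$ depends only on $\Phi_0$ and $p$. Choose $\delta$ with $4K\delta\le c$. By Lemma~\ref{lem:poly}, $f_\lambda\ge0$ on the whole square, for every $\lambda$ and every $(x_0,y_0)$.

Now suppose that $\conv(\Phi(D))$ equals~\eqref{eq:lmi}. We use the factorization argument of~\cite{gpt,faw}. Restrict $w$ to the affine hull of the feasible set and remove the common kernel of the matrices $M(w)$. We may then assume that $M(w)\succ0$ for some $w$. By semidefinite programming duality, every affine $f$ that is nonnegative on~\eqref{eq:lmi} satisfies
\[
f(\pi(w))=\Tr(YM(w))+c_f\quad\text{for all }w,
\]
with $Y\succeq0$ and $c_f\ge0$. On an open disk in $D$, choose a feasible $w(x,y)$ semialgebraically, with $\pi(w(x,y))=\Phi(x,y)$. Then
\[
f(\Phi(x,y))=\big\|Y^{1/2}M(w(x,y))^{1/2}\big\|_F^2+c_f .
\]
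So every such $f\circ\Phi$ is a sum of squares from one finite-dimensional space $U$, spanned by $1$ and the entries of $M(w(x,y))^{1/2}$. These entries are semialgebraic, so they are analytic on a dense open set. (See~\cite{bcr} for semialgebraic choice and generic analyticity.) Take $(x_0,y_0)$ in that set, and regard $U$ as a space of germs at this point.

Give $s$ weight $2$ and $t$ weight $3$. By Gaussian elimination, $U$ has a basis $u_1,\dots,u_d$ whose lowest-weight parts $\tilde u_1,\dots,\tilde u_d$ are linearly independent polynomials. If $\tilde u_i$ has weight $n_i$, then
\[
u_i^\lambda(a,b):=\lambda^{-n_i}u_i(\lambda^2a,\lambda^3b)\to\tilde u_i(a,b)\quad(\lambda\to0).
\]
There are matrices $G_\lambda\succeq0$ with $f_\lambda=(u^\lambda)^TG_\lambda u^\lambda$. By~\eqref{eq:err}, this expression tends to $p(a,b)$ at each fixed $(a,b)$. Sum it over $d$ points at which the values of $\tilde u$ form a basis of $\R^d$. For small $\lambda$ the sum is at least a fixed positive multiple of $\Tr G_\lambda$, so $G_\lambda$ stays bounded. A limit point $G\succeq0$ gives $p=\tilde u^TG\tilde u$, which contradicts Lemma~\ref{lem:poly}.
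\end{proof}

To prove Theorem~\ref{thm:main}, it now suffices to choose a base point, coordinates $(x,y)$ and eleven outputs with two properties for small $\eps$.
\begin{enumerate}
\item[(C1)] On $\cX$ these outputs, after an affine rescaling, equal $\Phi_\eps(x,y)$. The map $\Phi_\eps$ is smooth, semialgebraic and of the form~\eqref{eq:phi}. As $\eps\to0$ it converges in $C^7$, near the origin, to a nondegenerate $\Phi_0$.
\item[(C2)] The set $D$ of values of $(x,y)$ on $\cX$ has nonempty interior and lies in the square given by Lemma~\ref{lem:obs}.
\end{enumerate}
By Lemma~\ref{lem:face}, $\conv(\Phi_\eps(D))$ is an affine image of a hyperplane section of $\conv(\cS)$. So Lemma~\ref{lem:obs} excludes an LMI description of $\conv(\cS)$. If $\cS$ were convex, then $\Phi_\eps(D)$ would be a convex set of dimension at most two and would lie in a plane. This is impossible, because its first six components have six independent derivatives.

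\subsection{Proof of Theorem~\ref{thm:main} for Generic Impedances}
Take $\hat I_k=0$ at free buses and positive signs at pinned buses. Put
\[
x=|W_1|^2-1,\qquad y=|W_{-1}|^2-1 .
\]
Let $\alpha$ collect $(T_k,v_k)$ for $k=4,7,10$, let $\beta$ collect them for $k=-4,-7$, and let $\gamma=T_1$.

\subsubsection{Solving the pin equations}
As $\eps\to0$, the system~\eqref{eq:pin} tends to
\begin{equation}\label{eq:limA}
|W_k|=1,\qquad I_k=0\qquad(k\text{ pinned}),
\end{equation}
which has the solution $W\equiv1$. Assume that $z_{k-1}/z_k\notin\R$ at every pinned bus. We solve the two arms and the center separately.

On the right arm, rotate so that $W_1=\sqrt{1+x}$. Each cell adds six real unknowns and six real equations. Consider a solution $dW$ of the linearization of~\eqref{eq:limA} with $dW_1=0$. The three cables of the first cell carry a common current $dF$, and the magnitude constraints give $\re(z_1\,dF)=\re(z_2\,dF)=0$. Hence $dF=0$, and $dW$ vanishes on this cell. The same holds for each later cell in turn, so the Jacobian is invertible. The left arm is identical.

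At the center, rotate so that $W_0>0$, and solve for $W_{\pm1}$ given $x$ and $y$. A kernel vector has purely imaginary $dW_{\pm1}$ with $dW_{-1}/z_{-1}+dW_1/z_0=0$. So it is zero.

The three pieces fit together after rotating the arms. By the implicit function theorem, the solutions of~\eqref{eq:pin} in a fixed neighborhood of $W\equiv1$ are therefore parametrized by $(x,y)$, up to a common rotation. The parametrization is analytic and semialgebraic in $(x,y)$ and in the constants of~\eqref{eq:pin}. Each arm depends on only one coordinate, so the outputs have the form~\eqref{eq:phi}.

On $\cX$ we have $W=1+O(\eps)$. So $\cX$ lies in this neighborhood, and $D$ shrinks to the origin. The realization property gives $D$ an interior point. This proves (C2) and all of (C1) except nondegeneracy.

By implicit differentiation of~\eqref{eq:limA}, the three numbers~\eqref{eq:nondeg} for $\Phi_0$ are rational functions of the real and imaginary parts of the $z_k$ and $\zeta_k$. It remains to show that none of them vanishes identically. We may test each one at its own choice of complex impedances, which need not be physical.

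\subsubsection{The mixed derivative}
Take $\zeta_1=0$, $z_0=\bar\sigma$ and $z_{-1}=(1+j)z_0$. With $W_0=1$ and $W_1=1+\Delta$, the condition $I_0=0$ gives $W_{-1}=1-(1+j)\Delta$. So $\Delta=\frac12\big(x+j(x+y)\big)$ to first order. Up to a function of $x$, the output $T_1$ equals
\[
\re(W_1\bar\Delta)=\tfrac12x+\tfrac12|\Delta|^2 .
\]
Hence $\partial_x\partial_y\gamma(0,0)=1/4$.

\subsubsection{The two determinants}
Give the cables of cell $i$ the impedances $jc_i/i$, $c_i$, $-jc_i/i$, in this order, where the $c_i\ne0$ are chosen below. Call the buses of the cell $A,B,C,D$, and write $W_C=W_Be^{j\theta}$. By~\eqref{eq:limA},
\[
\frac{W_A}{W_B}=1+\frac{\sin\theta+j(1-\cos\theta)}{i}=\overline{\Big(\frac{W_D}{W_C}\Big)} .
\]
Thus $|W_k|^2=1+x$ at every free bus of the arm. Put $b_i=(1-\cos\theta)/i^2$. Then $x=2(\sin\theta)/i+2b_i$, and
\begin{equation}\label{eq:G}
G_i:=W_A\overline{(W_A-W_B)}=\tfrac12x+b_i-j\,i\,b_i .
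\end{equation}
Also $W_D\overline{(W_D-W_C)}=\bar G_i$ and $|G_i|^2=2(1+x)b_i$. Eliminating $\theta$ gives
\[
8b_i=x^2-4xb_i+4(1+i^2)b_i^2 .
\]
Solving term by term, we get
\begin{equation}\label{eq:b}
b_i=f_2+i^2f_4+i^4f_6+O(x^7).
\end{equation}
Here $f_2=x^2/8+\cdots$, $f_4=x^4/128+\cdots$ and $f_6=x^6/1024$ are polynomials that do not depend on $i$.

Choose $c_i$ so that $m_i:=j\sigma i/\bar c_i$ equals $(j\nu)^i$, where $\nu>0$ is small. At the free bus $k=3i+1$, equation~\eqref{eq:kcl} gives
\[
\sigma W_k\bar I_k=-m_i\bar G_i+m_{i+1}G_{i+1}.
\]
Each $m_i$ is real or purely imaginary, and both parts of $G_i$ in~\eqref{eq:G} involve $b_i$. So, up to a multiple of $x$, the function $\re(\sigma W_k\bar I_k)$ is a nonzero multiple of $b_i+O(\nu)b_{i+1}$. Taking squared magnitudes gives
\[
|I_k|^2=2\nu^{2i}b_i+2\nu^{2i+2}b_{i+1}+2\nu^{2i+1}\frac{\im(G_iG_{i+1})}{1+x}.
\]
By~\eqref{eq:G},
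\[
-\im(G_iG_{i+1})=\tfrac x2\big(ib_i+(i+1)b_{i+1}\big)+(2i+1)b_ib_{i+1}.
\]
By~\eqref{eq:b}, the last term of $|I_k|^2$ is therefore a nonzero multiple of
\begin{equation}\label{eq:odd}
f_3+(i^2+i+1)\frac{x^5}{256}+O(x^6),
\end{equation}
where $f_3=(xf_2/2+f_2^2)/(1+x)=x^3/16+\cdots$.

Now take $\zeta_4=0$ and $\zeta_7=\zeta_{10}=j\lambda/\sigma$ with $\lambda$ real. Then $T_k=\re(\sigma W_k\bar I_k)$ at all three buses, and $v_4=1+x$. For $k=7,10$, the Taylor coefficients of $v_k/\lambda^2$ tend to those of $|I_k|^2$ as $\lambda\to\infty$. It thus suffices to show that
\[
x,\ T_4,\ T_7,\ T_{10},\ |I_7|^2,\ |I_{10}|^2
\]
are independent modulo $x^7$. For small $\nu$, the first four span $x,f_2,f_4,f_6$, by~\eqref{eq:b} and the Vandermonde determinant in $1^2,2^2,3^2$. By~\eqref{eq:odd} with $i=2,3$, the last two add $f_3$ and $x^5$. These six functions vanish to the six different orders $1,\dots,6$, so they are independent.

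On the left arm we make the mirror choice and work modulo $y^5$. The functions $y,T_{-4},T_{-7}$ span $y,f_2,f_4$, and $|I_{-7}|^2$ adds $f_3$.

So all three rational functions are nonzero. The polynomial in the theorem is the product of their numerators, for both values of $\sigma$, and of the factors $\im(z_{k-1}\bar z_k)$ at pinned buses. This proves part (a).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} for a Common $R/X$ Ratio}
Now $z_k=l_kz$ with $l_k>0$ and $|z|=1$. The Jacobian used above is singular in this case, so we need a different scaling. We also need the current limits to exclude other solution branches. Note that $\kappa:=\im(\sigma z)$ is nonzero, since $z$ has positive real and imaginary parts.

\subsubsection{The limit system}
Write $W_k^*=1+\eps w_k+O(\eps^2)$, where $w$ is linear in $\hat I$. Put $J_k=z\hat I_k$ and $\tau_k=\im(w_{k+1}-w_k)/l_k$. By~\eqref{eq:kcl}, at inner buses
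\begin{equation}\label{eq:tau}
\tau_{k-1}-\tau_k=\im J_k ,
\end{equation}
and $\im J_k=\pm r_k\kappa$ if $k$ is pinned. Define real variables by
\[
W_k=W_k^*(1+\eps^2\xi_k)\exp(j\eps\eta_k),\qquad e_k=\frac{\eta_{k+1}-\eta_k}{l_k}.
\]
At a pinned bus, \eqref{eq:pin} says that $\xi_k=0$ and that
\[
\frac{W_{k-1}}{l_{k-1}W_k}+\frac{W_{k+1}}{l_kW_k}
\]
keeps its base value. Divide the imaginary part of this equation by $\eps$ and the real part by $\eps^2$. We obtain
\begin{subequations}\label{eq:sys}
\begin{align}
e_k-e_{k-1}&=O(\eps),\\
\frac{\xi_{k-1}}{l_{k-1}}+\frac{\xi_{k+1}}{l_k}&=\sum_{i=k-1}^{k}l_i\Big(\frac{e_i^2}{2}+\tau_ie_i\Big)+O(\eps).
\end{align}
\end{subequations}
At an inner free bus, \eqref{eq:kcl} gives
\begin{subequations}\label{eq:free}
\begin{align}
|I_k|^2/\eps^2&=|J_k+j(e_{k-1}-e_k)|^2+O(\eps),\label{eq:cur}\\
(T_k-T_k^*)/\eps&=\kappa(e_{k-1}-e_k)+O(\eps).\label{eq:out}
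\end{align}
\end{subequations}
The error terms are smooth in $(\xi,e)$. They tend to zero with all derivatives on bounded sets.

On $\cX$, the vector $(\xi,e)$ is bounded independently of $\eps$ and of the base point. For $e$ this follows from $W=1+O(\eps)$. For $\xi$, note that each free bus $k$ is next to a pinned bus whose other neighbor is also pinned. The real part of the exact equation there reads $(1+O(\eps))\eps^2\xi_k=O(\eps^2)$.

In the limit $\eps=0$, the variable $e$ takes one value $u_i$ on the three cables of cell $i$, and one value $u_0$ on the two cables at the center. On the right arm and at the center, \eqref{eq:sys} becomes
\begin{subequations}\label{eq:limB}
\begin{align}
\xi_{3i-2}&=A_i(u_i^2+2s_iu_i),\label{eq:in}\\
\xi_{3i+1}&=B_i(u_i^2+2t_iu_i),\\
\xi_{-1}/l_{-1}+\xi_1/l_0&=B_0(u_0^2+2t_0u_0).\label{eq:mid}
\end{align}
\end{subequations}
The constants $A_i,B_i>0$ depend only on the lengths. The numbers $s_i$ and $t_i$ are the length-weighted means of $\tau$ over the two cables at bus $3i-1$ and at bus $3i$, respectively. The left arm obeys the mirror equations, and every choice below is made on both arms.

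Put $x=\xi_1$ and $y=\xi_{-1}$. We use the rescaled outputs~\eqref{eq:out} at the buses $10,13,\dots,25$ for $\alpha$, at $-10,-13,-16,-19$ for $\beta$, and at bus $1$ for $\gamma$. It remains to choose $\hat I$. We do this in stages, and the strict inequalities $|\hat I_k|<r_k$ are restored in the last stage.

\subsubsection{Choosing the signs}
Start with $J_k=r_k$ at every inner free bus. In the limit, the constraint $|I_k|\le\eps r_k$ at the buses $1,4,7$ and~\eqref{eq:cur} force $u_0=u_1=u_2=u_3$. If this common value $u$ is nonzero, then~\eqref{eq:limB} gives
\begin{equation}\label{eq:root}
B_i(u+2t_i)=A_{i+1}(u+2s_{i+1}),\qquad i=1,2 .
\end{equation}
View these as equations for $u+2\tau_4$. Their coefficients then involve only the lengths and differences of $\tau_2,\dots,\tau_8$, which~\eqref{eq:tau} determines.

Give every pinned bus other than $\pm8$ the positive sign. Then $\tau_3=\tau_4$, while $\tau_2-\tau_3$ and $\tau_4-\tau_5$ both have the sign of $\kappa$. Hence $t_1\ne s_2$, and the first equation in~\eqref{eq:root} has at most one solution. Changing the sign at bus $8$ leaves that equation unchanged and shifts the second by a nonzero constant. We choose a sign for which the two equations have no common solution. The limit constraints then force
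\begin{equation}\label{eq:zero}
u_0=u_1=u_2=u_3=0 .
\end{equation}

\subsubsection{Choosing the end currents}
Consider a voltage profile with $w_{k+1}-w_k=jl_k$ along the string. By~\eqref{eq:kcl} it needs no current at the inner buses. By the invertibility of the impedance submatrix, the two end inverters alone can produce it. So they can add any small constant to all the $\tau_k$ while staying strictly within their limits.

Starting from zero end currents, choose this constant so that $t_0$ and all $s_i,t_i$ are nonzero. When we make small changes to the other $J_k$ below, we readjust the end currents to keep $\tau_0$ fixed.

With these numbers nonzero, the limit of~\eqref{eq:sys} has an invertible Jacobian at the origin in the variables other than $x$ and $y$. This is seen by solving~\eqref{eq:limB} cell by cell. By the implicit function theorem, applied to each arm and to the center, the solutions of~\eqref{eq:sys} near the origin form a graph over $(x,y)$ for small $\eps$. The neighborhood depends only on the limit system, and the graphs converge with all derivatives. The equations, the coordinates and a box-shaped neighborhood are all semialgebraic in $W$. So $\Phi_\eps$ is semialgebraic, has the form~\eqref{eq:phi}, and converges in $C^7$.

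\subsubsection{Making $\Phi_0$ nondegenerate}
In the limit, $\gamma=\kappa(u_0-u_1)$, and $u_1$ depends only on $x$. By~\eqref{eq:mid}, $u_0$ is a function of $x/l_0+y/l_{-1}$ with nonzero second derivative. Hence $\partial_x\partial_y\gamma\ne0$.

For $i=3,\dots,8$ in turn, let $k=3i+1$ and replace $J_k$ by $r_k\exp(j\psi_k)$ with $\psi_k$ small. By~\eqref{eq:tau}, this moves $s=s_{i+1}$ through an interval and does not affect the cells $1,\dots,i$. By~\eqref{eq:out} and~\eqref{eq:in}, the limit output at bus $k$ is $\kappa$ times
\begin{equation}\label{eq:series}
u_i(x)-\sum_{m\ge1}\binom{1/2}{m}A_{i+1}^{-m}\,s^{1-2m}\,\xi_k(x)^m .
\end{equation}

Work in the six-dimensional space of Taylor series without constant term, modulo $x^7$. Since $\xi_k'(0)\ne0$ by~\eqref{eq:limB}, the powers $\xi_k,\dots,\xi_k^6$ form a basis. Fewer than six outputs have been fixed so far, so some nonzero linear functional vanishes on all of them. Applied to~\eqref{eq:series}, it gives a nonzero Laurent polynomial in $s$. Thus the new output is independent of the earlier ones for all but finitely many $s$.

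Six such steps make the determinant for $\alpha$ nonzero. Four steps on the left arm, modulo $y^5$, do the same for $\beta$. We take the $\psi_k$ so small that all $s_i,t_i$ stay nonzero and $r_k|\sin\psi_k|<|s_{i+1}|$.

\subsubsection{Excluding other branches}
With these choices, the origin is the only solution of the limit system that obeys the limit current constraints. Indeed, \eqref{eq:zero} still holds. If $i\ge3$ and $u_i=0$, then $\xi_{3i+1}=0$, so $u_{i+1}$ is $0$ or $-2s_{i+1}$. At $k=3i+1$, the current constraint gives
\[
|u_i-u_{i+1}|\le2r_k|\sin\psi_k|<2|s_{i+1}| .
\]
So $u_{i+1}=0$, and the claim follows by induction.

Finally, lower $\re J_k$ by a small $\nu>0$ at every inner free bus. Now $|\hat I_k|<r_k$ at all free buses, as a base point requires. The $\tau_k$ do not change, so neither do the limit system, $\Phi_0$ and $\delta$.

Let $K_\nu$ be the set of limit solutions that obey the new limit current constraints and the a priori bound on $(\xi,e)$. These compact sets decrease to $\{0\}$ as $\nu\to0$. Fix $\nu$ so that $K_\nu$ lies in the open neighborhood on which the implicit function theorem applies and $|x|,|y|<\delta$. As $\eps\to0$, every limit point of points of $\cX$ belongs to $K_\nu$. So $\cX$ lies in the same neighborhood for all small $\eps$. The realization property again gives $D$ an interior point. This establishes (C1) and (C2) and proves part (b).\hfill$\square$

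\section{Case Study: Relaxations on a Collector Feeder}
Take 51 copies of the inverter simulated in~\cite{sjz1}, with filter values $R=0.8\,\Omega$ and $L=1.5$\,mH. Connect them at any spacing along one $RL$ cable that starts at an infinite bus. Each inverter alone has the exact $3\times3$ description of~\cite{sjz1}. Their joint $(P,V^2)$ and $(Q,V^2)$ regions fall under Theorem~\ref{thm:main}(b) once the grid voltage is large enough relative to the current limits. The theorem has the following consequence for dispatch.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, with $E>E_0$, let $\hat{\cS}\supseteq\cS$ have an LMI description. Then $\hat{\cS}$ contains a setpoint that is not even an average of safe steady-state outputs. Moreover, some linear cost has a strictly smaller infimum on $\hat{\cS}$ than on $\cS$.
\end{cor}
\begin{proof}
The set $\hat{\cS}$ is convex, so it contains $\conv(\cS)$. By Theorem~\ref{thm:main} the inclusion is strict. Since $\conv(\cS)$ is compact, a linear function strictly separates it from any extra point.
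\end{proof}

In particular, no fixed order of the moment hierarchy is exact for all linear costs on this feeder. Adding finitely many valid linear or second-order cone inequalities does not change this. By projection, the convex hull of the joint $(P,Q,V^2)$ region has no LMI description either.

These statements concern exactness. Polytopes approximate $\conv(\cS)$ to any accuracy, and a relaxation may well be exact for a particular cost. Our proof gives no numerical value for the gap or for $E_0$.

\section{Conclusion}
We asked how far the LMI description of a current-limited inverter extends to networks. For two inverters it extends to the convex hull of the joint region. For the outputs $(P,V^2)$ and $(Q,V^2)$ on sufficiently strong shunt-free $RL$ grids, no LMI describes this hull once the network contains a generic string of 24 inverters, or a string of 51 with a common $R/X$ ratio. The smallest number of inverters at which a description can fail therefore lies between 3 and 24. Finding it remains open, as do the corresponding question for $(P,Q)$ and the size of the best approximate descriptions.

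\end{document}
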